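\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Airy}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bsn}{{\boldsymbol{n}}}
\newcommand{\bsz}{{\boldsymbol{z}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KAiry}{K_{\mathrm{Ai}}^{\mathrm{ext}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\dd}[1]{\frac{\rd #1}{2\pi\rmi}}
\renewcommand{\Re}{\operatorname{Re}}

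\title{On the equal-time formula of the narrow wedge KPZ fixed point\\ and the extended Airy kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-dimensional distributions of the parabolic Airy process have two quite different descriptions. One is a Fredholm determinant of the extended Airy kernel. The other is the equal-time case of Liu's formula for the KPZ fixed point started from a narrow wedge, a multiple contour integral of a series of Cauchy determinants. Liu and Ortiz showed by direct computation that the two agree, and that both equal a Fredholm determinant on a complex contour. We give a shorter proof of this result, for any number of points. The series is summed one index at a time by an identity for finite matrices, and the resulting recursion is solved by a Laplace transform. The same argument shows that the equal-time integrand is itself a weighted determinant of the extended Airy kernel.
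\end{abstract}

\section{Introduction}

Let $\Airy_2$ be the Airy$_2$ process of Pr\"ahofer and Spohn \cite{PS02}, and let $\Airy(\alpha)=\Airy_2(\alpha)-\alpha^2$ be the parabolic Airy process. Throughout the paper we fix an integer $m\ge1$ and real numbers $\alpha_1<\cdots<\alpha_m$ and $\beta_1,\ldots,\beta_m$. The law of $\Airy$ is determined by
\begin{equation}
\label{eq:airy}
\mathbb{P}\left(\bigcap_{i=1}^m\{\Airy(\alpha_i)\le\beta_i\}\right)=\det\left(\rI-\chi\KAiry\chi\right)_{L^2(\{\alpha_1,\ldots,\alpha_m\}\times\R)},
\end{equation}
where $\chi(\alpha_i,x)=\mathbf{1}_{x>\beta_i+\alpha_i^2}$ and the extended Airy kernel is
\begin{equation}
\label{eq:ext}
\KAiry(\alpha_i,x;\alpha_j,y)=\begin{dcases}
\int_0^\infty e^{(\alpha_j-\alpha_i)\gamma}\Ai(x+\gamma)\Ai(y+\gamma)\,\rd\gamma, & i\ge j,\\
-\int_{-\infty}^0 e^{(\alpha_j-\alpha_i)\gamma}\Ai(x+\gamma)\Ai(y+\gamma)\,\rd\gamma, & i<j.
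\end{dcases}
\end{equation}
Fredholm determinants of kernels are understood as Fredholm series.

The same process is the profile at time $1$ of the KPZ fixed point \cite{MQR21} started from a narrow wedge. For this initial condition, Johansson and Rahman \cite{JR21} and Liu \cite{Liu22} computed joint distributions at several space-time points. Liu's formula allows the times to coincide. When they all equal $1$, it expresses the probability in \eqref{eq:airy} as
\begin{equation}
\label{eq:liu}
\oint_0\cdots\oint_0\calD(\bsz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\rmi z_i(1-z_i)},\qquad \bsz=(z_1,\ldots,z_{m-1}).
\end{equation}
The integrals run counterclockwise over small circles about $0$, and $\calD(\bsz)$ is an $m$-fold series recalled in Definition \ref{def:D}.

Liu and Ortiz \cite{LO25} gave the first direct proof that \eqref{eq:liu} equals the determinant in \eqref{eq:airy}. They passed through a third formula, $\det(\rI+\bfK)$, whose kernel is recalled in \eqref{eq:K}. Equal-time reductions to the path integral formulas of \cite{MQR21} were later carried out by Liao and Liu \cite[Section 6]{LL25} for compactly supported initial conditions, and by Liu and Tripathi \cite[Section 5.2]{LT26} for TASEP. We consider only the narrow wedge at equal times. Our aim is a short proof of the result of \cite{LO25}, which is part (ii) of the following theorem.

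\begin{thm}
\label{thm:main}
Let $m\ge1$, $\alpha_1<\cdots<\alpha_m$ and $\beta_1,\ldots,\beta_m\in\R$. Put $z_m=0$ and $\chi_\bsz(\alpha_i,x)=(1-z_i)\chi(\alpha_i,x)$.
\begin{enumerate}[(i)]
\item For all $z_1,\ldots,z_{m-1}\in\C\setminus\{0,1\}$,
\begin{equation}
\calD(\bsz)=\det\left(\rI-\chi_\bsz\KAiry\chi\right).
\end{equation}
\item We have
\begin{equation}
\oint_0\cdots\oint_0\calD(\bsz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\rmi z_i(1-z_i)}=\det(\rI+\bfK)=\det\left(\rI-\chi\KAiry\chi\right).
\end{equation}
In particular, all three expressions equal $\mathbb{P}\left(\bigcap_{i=1}^m\{\Airy(\alpha_i)\le\beta_i\}\right)$.
\end{enumerate}
\end{thm}

We have not found part (i) in the literature. It takes no additional work, and it explains the variables $z_i$. Let $N_i$ be the number of points in $\{\alpha_i\}\times(\beta_i+\alpha_i^2,\infty)$ of the determinantal process with kernel $\KAiry$. By the usual formula for generating functions of such processes, part (i) says that $\calD(\bsz)=\mathbb{E}\big[z_1^{N_1}\cdots z_{m-1}^{N_{m-1}}\mathbf{1}_{N_m=0}\big]$.

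The proof starts from the series for $\calD$ and does not use the probabilistic meaning of \eqref{eq:liu}. In \cite{LO25} the terms of this series are evaluated separately. That requires counting the ways to assign poles to variables, regrouping the variables by repeated antisymmetrization, and reassembling the terms with a generalized Andr\'eief identity. The resulting kernel is then expanded over all increasing sequences of indices. We instead sum over the last index of the series and find a series of the same shape with one index fewer. This gives a first order recursion for a scalar kernel, whose solution is checked with a single residue, and none of the four steps just listed is needed.

Several ingredients come from earlier work. The observation that at equal times the right contours can be closed at $+\infty$ is used in \cite[Lemma 2.3]{LO25}, which follows \cite[Lemma 6.1]{LZ25}. The deformation of the left contours to vertical lines, the kernels $A$ and $B$, the multiplication by $\rI+B$ and the final evaluation in terms of Airy functions are taken from \cite[Section 3]{LO25}. Factoring a triangular part out of an extended kernel is also the device behind path integral formulas; see \cite{BCR15}. We prove what we need from these arguments below.

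The summation rests on the following form of the classical expansion of a perturbed determinant. Recall Andr\'eief's identity \cite{And86},
\[
\frac1{k!}\int\det[\phi_a(s_b)]_{a,b=1}^k\det[\psi_a(s_b)]_{a,b=1}^k\prod_{b=1}^k\rd\mu(s_b)=\det\left[\int\phi_a\psi_b\,\rd\mu\right]_{a,b=1}^k.
\]
Here and below $\mu$ is a $\sigma$-finite measure, possibly multiplied by a complex density.

\begin{lm}
\label{lm:border}
Let $M$ be an $n\times n$ matrix. Let $p(s)$ be a column vector and $q(s)$ a row vector of length $n$, such that the matrix $p(s)q(s)$ is $\mu$-integrable. Write $P$ for the matrix with columns $p(s_1),\ldots,p(s_k)$, and $Q$ for the matrix with rows $q(s_1),\ldots,q(s_k)$. Then
\begin{equation}
\sum_{k\ge0}\frac1{k!}\int\det\begin{bmatrix}M&P\\-Q&0\end{bmatrix}\prod_{a=1}^k\rd\mu(s_a)=\det\left(M+\int pq\,\rd\mu\right),
\end{equation}
and the terms with $k>n$ vanish.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:border}]
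If $k>n$, the last $k$ rows are linearly dependent. Both sides are therefore polynomials in $M$, and we may assume that $M$ is invertible. The block determinant is then $\det M\cdot\det(QM^{-1}P)$. By the Cauchy--Binet and Andr\'eief identities, $\frac1{k!}\int\det(QM^{-1}P)\prod_a\rd\mu(s_a)$ is the sum of the $k\times k$ principal minors of $M^{-1}\int pq\,\rd\mu$. Summing over $k$ gives $\det(\rI+M^{-1}\int pq\,\rd\mu)$.
\end{proof}

In Section \ref{sec:reduction} we reduce $\calD(\bsz)$ to a Fredholm determinant on one contour, which becomes $\det(\rI+\bfK)$ at $\bsz=0$. In Section \ref{sec:airy} we compare that determinant with the extended Airy kernel and conclude the proof of Theorem \ref{thm:main}.

\section{Reduction of the equal-time formula to a single contour}
\label{sec:reduction}

The reduction is stated in Section \ref{sec:kernels} as Proposition \ref{prop:reduction}. Section \ref{sec:D} recalls the definition of $\calD$, and Section \ref{sec:proof} contains the proof.

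\subsection{A Fredholm determinant on a single contour}
\label{sec:kernels}

Set $f_0=1$ and
\begin{equation}
f_i(w)=e^{-\frac13w^3+\alpha_iw^2+\beta_iw},\qquad F_i(w)=\frac{f_i(w)}{f_{i-1}(w)},\qquad 1\le i\le m.
\end{equation}
For $a>0$ consider the wedges
\[
\Gamma_\rL(a)=\{-a+re^{\pm2\pi\rmi/3}:r\ge0\},\qquad \Gamma_\rR(a)=\{a+re^{\pm\pi\rmi/5}:r\ge0\}.
\]
These wedges, and all vertical lines, are oriented upwards. For $\star\in\{\rL,\rR\}$ put $\Gamma_{1,\star}=\Gamma_\star(1)$ and
\begin{equation}
\Gamma_{i,\star}^\inn=\Gamma_\star(i),\qquad \Gamma_{i,\star}^\out=\Gamma_\star(1/i),\qquad \Gamma_{i,\star}=\Gamma_{i,\star}^\inn\cup\Gamma_{i,\star}^\out,\qquad 2\le i\le m.
\end{equation}
This is a concrete choice of the nested contours of \cite{Liu22,LO25}; by Cauchy's theorem the choice does not affect the integrals. Note that $\Gamma_{i,\star}$ lies strictly between $\Gamma_{i+1,\star}^\inn$ and $\Gamma_{i+1,\star}^\out$.

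Distinct contours are a positive distance apart. For $1\le i\le m$, the functions $f_i$ and $F_i$ are $O(e^{-c|w|^2})$ on the left contours for some $c>0$, and so are their reciprocals on the right contours. Because the times are equal, the cubic terms cancel in $f_j/f_i$, and we also have decay in whole regions. Let $\Omega_\rL$ be the closed region between $\Gamma_\rL(m)$ and $\rmi\R$, and let $\Omega_\rR$ be the closed region to the right of $\Gamma_\rR(1/m)$. For $1\le i<j\le m$ we have $f_j(w)/f_i(w)=e^{(\alpha_j-\alpha_i)w^2+(\beta_j-\beta_i)w}$ with $\alpha_j>\alpha_i$, so
\begin{equation}
\label{eq:decay}
\frac{f_j(w)}{f_i(w)}=O(e^{-c|w|^2})\ \text{ on }\Omega_\rL,\qquad \frac{f_i(w)}{f_j(w)}=O(e^{-c|w|^2})\ \text{ on }\Omega_\rR.
\end{equation}

The kernel of Liu and Ortiz acts on $\{1,\ldots,m\}\times\Gamma_{1,\rL}$, with the measure $\rd u/2\pi\rmi$ on the contour. It is
\begin{equation}
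\label{eq:K}
\bfK(i,u_1;j,u')=\int_{\Gamma_{1,\rR}}\dd{v}\prod_{\ell=2}^i\int_{\Gamma_{\ell,\rL}^\inn}\dd{u_\ell}\;
\frac{\prod_{\ell=1}^iF_\ell(u_\ell)}{f_i(v)\,(u_i-v)(v-u')\prod_{\ell=1}^{i-1}(u_\ell-u_{\ell+1})}.
\end{equation}

We work instead with kernels defined recursively. Let $\bsz\in\C^{m-1}$ and $z_m=0$. For $i=m,m-1,\ldots,1$, $u\in\Gamma_{i,\rL}$ and $\Re v>0$, define
\begin{equation}
\label{eq:recursion}
R_i(u,v)=\frac{F_i(u)}{F_i(v)}\left[\frac{1-z_i}{u-v}+\left(\int_{\Gamma_{i+1,\rL}^\inn}-z_i\int_{\Gamma_{i+1,\rL}^\out}\right)\frac{R_{i+1}(w,v)}{u-w}\dd{w}\right],
\end{equation}
where the integrals are omitted when $i=m$. By \eqref{eq:decay}, $1/F_{i+1}$ is bounded on $\Omega_\rR$ for $1\le i<m$. Downward induction then shows that $R_i$ is analytic in $v$, is a polynomial in $\bsz$, and satisfies
\begin{equation}
\label{eq:Rbound}
|R_i(u,v)|\le\kappa\left|\frac{F_i(u)}{F_i(v)}\right|,\qquad u\in\Gamma_{i,\rL},\quad v\in\Omega_\rR,
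\end{equation}
with a constant $\kappa$ that is locally uniform in $\bsz$. Finally, define a kernel on $(\Gamma_{1,\rL},\rd u/2\pi\rmi)$ by
\begin{equation}
\label{eq:T}
\bfT_\bsz(u,u')=\int_{\Gamma_{1,\rR}}\frac{R_1(u,v)}{v-u'}\dd{v}.
\end{equation}
We have $\bfT_\bsz(u,u')=O(|f_1(u)|)$ locally uniformly in $\bsz$, and the same bound holds for $\bfK$. By Hadamard's inequality both Fredholm series converge absolutely, and $\det(\rI+\bfT_\bsz)$ is an entire function of $\bsz$.

\begin{prop}
\label{prop:reduction}
For $z_1,\ldots,z_{m-1}\in\C\setminus\{0,1\}$ we have $\calD(\bsz)=\det(\rI+\bfT_\bsz)$. Moreover, $\det(\rI+\bfT_0)=\det(\rI+\bfK)$.
\end{prop}

\subsection{Liu's series at equal times}
\label{sec:D}

For vectors $W$ and $W'$ of the same length, let $\rC(W;W')=\det[1/(w_a-w'_b)]_{a,b}$. Empty determinants equal $1$, and $\sqcup$ denotes concatenation of vectors. Let $z_1,\ldots,z_{m-1}\notin\{0,1\}$. On $\Gamma_{i,\rL}\cup\Gamma_{i,\rR}$ define the measure $\rd\mu_1(w)=\rd w/2\pi\rmi$ if $i=1$, and for $i\ge2$
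\begin{equation}
\rd\mu_i(w)=\begin{dcases}
\frac{1}{1-z_{i-1}}\dd{w}, & w\in\Gamma_{i,\rL}^\inn\cup\Gamma_{i,\rR}^\inn,\\
\frac{-z_{i-1}}{1-z_{i-1}}\dd{w}, & w\in\Gamma_{i,\rL}^\out\cup\Gamma_{i,\rR}^\out.
\end{dcases}
\end{equation}
The following is the series of \cite{Liu22}, as presented in \cite[Definition 2.2]{LO25}, with all times equal to $1$.

\begin{defn}
\label{def:D}
Set $\calD(\bsz)=\sum_{n_1,\ldots,n_m\ge0}(n_1!\cdots n_m!)^{-2}\,\calD_\bsn(\bsz)$, where
\begin{equation}
\label{eq:Dn}
\begin{split}
\calD_\bsn(\bsz)={}&\prod_{i=1}^{m-1}(1-z_i)^{n_i}(1-z_i^{-1})^{n_{i+1}}\cdot\prod_{i=1}^m\prod_{a=1}^{n_i}\int_{\Gamma_{i,\rL}}\rd\mu_i(u_a^{(i)})\int_{\Gamma_{i,\rR}}\rd\mu_i(v_a^{(i)})\\
&\rC(V^{(1)};U^{(1)})\prod_{i=1}^m\left[\rC(U^{(i)}\sqcup V^{(i+1)};V^{(i)}\sqcup U^{(i+1)})\prod_{a=1}^{n_i}\frac{F_i(u_a^{(i)})}{F_i(v_a^{(i)})}\right].
\end{split}
\end{equation}
Here $U^{(i)}=(u_a^{(i)})_{a=1}^{n_i}$ and $V^{(i)}=(v_a^{(i)})_{a=1}^{n_i}$, with $n_{m+1}=0$.
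\end{defn}

The entries of these Cauchy determinants are bounded. Hadamard's inequality and the bound $(a+b)^{a+b}\le2^{a+b}a^ab^b$ give $|\calD_\bsn(\bsz)|\le\prod_i(\kappa' n_i)^{n_i}$ for some $\kappa'=\kappa'(\bsz)$. Thus the integrals and the series converge absolutely.

\subsection{Proof of Proposition \ref{prop:reduction}}
\label{sec:proof}

We absorb the factor $(1-z_i^{-1})^{n_{i+1}}$ in \eqref{eq:Dn} by integrating each $v_a^{(i+1)}$ against $\nu_{i+1}=(1-z_i^{-1})\mu_{i+1}$. On $\Gamma_{i+1,\rR}^\out$ this measure is exactly $\rd v/2\pi\rmi$. The next lemma performs the sum over one index.

\begin{lm}
\label{lm:step}
Let $1\le i<m$, $n\ge0$, $U\in(\Gamma_{i,\rL})^n$ and $V\in(\Gamma_{i,\rR})^n$. Then
\begin{equation}
\label{eq:step}
\begin{split}
&\sum_{k\ge0}\frac1{(k!)^2}\int\rC(U\sqcup V';V\sqcup U')\det\left[R_{i+1}(u'_a,v'_b)\right]_{a,b=1}^k\prod_{a=1}^k\rd\mu_{i+1}(u'_a)\,\rd\nu_{i+1}(v'_a)\\
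&\qquad=\det\left[\frac1{u_a-v_b}+\int_{\Gamma_{i+1,\rL}}\frac{R_{i+1}(w,v_b)}{u_a-w}\,\rd\mu_{i+1}(w)\right]_{a,b=1}^n,
\end{split}
\end{equation}
where $U'$ ranges over $(\Gamma_{i+1,\rL})^k$ and $V'$ over $(\Gamma_{i+1,\rR})^k$. The terms with $k>n$ vanish.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:step}]
By \eqref{eq:decay} and \eqref{eq:Rbound}, the analytic function $R_{i+1}(u',\cdot)$ has Gaussian decay on $\Omega_\rR$. Closing both parts of $\Gamma_{i+1,\rR}$ to the right, we get
\begin{equation}
\label{eq:right}
\int_{\Gamma_{i+1,\rR}}\frac{R_{i+1}(u',v')}{v'-w}\,\rd\nu_{i+1}(v')=\begin{cases}-R_{i+1}(u',w), & w\in\Gamma_{i,\rR},\\ 0, & \Re w<0.\end{cases}
\end{equation}
Indeed, $\Gamma_{i+1,\rR}^\inn$ encloses no pole in either case, and $\Gamma_{i+1,\rR}^\out$ encloses $w$, clockwise, only in the first case.

The Cauchy determinant in \eqref{eq:step} is antisymmetric in $V'$, so we may replace $\det[R_{i+1}(u'_a,v'_b)]$ by $k!\prod_aR_{i+1}(u'_a,v'_a)$. The variable $v'_a$ enters the Cauchy determinant only through row $n+a$, whose entries are $1/(v'_a-w)$ with $w$ running through $V\sqcup U'$. We integrate each such row by \eqref{eq:right}. The $k$-th term of the sum becomes
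\[
\frac1{k!}\int\det\begin{bmatrix}\left[\dfrac1{u_a-v_b}\right]_{n\times n}&\left[\dfrac1{u_a-u'_b}\right]_{n\times k}\\[3ex]
-\left[R_{i+1}(u'_a,v_b)\right]_{k\times n}&0\end{bmatrix}\prod_{a=1}^k\rd\mu_{i+1}(u'_a).
\]
Now apply Lemma \ref{lm:border} with $p_a(w)=1/(u_a-w)$ and $q_b(w)=R_{i+1}(w,v_b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
The factor $i=m$ in the second line of \eqref{eq:Dn} is $\det[R_m(u_a^{(m)},v_b^{(m)})]$. Also, by \eqref{eq:recursion}, the right side of \eqref{eq:step} multiplied by $(1-z_i)^n\prod_aF_i(u_a)/F_i(v_a)$ is $\det[R_i(u_a,v_b)]$. We can therefore apply Lemma \ref{lm:step} for $i=m-1,\ldots,1$ in turn, each time integrating out $U^{(i+1)}$ and $V^{(i+1)}$ and summing over $n_{i+1}$. Each of these sums is finite, so it commutes with the remaining integrals. We are left with
\[
\calD(\bsz)=\sum_{n\ge0}\frac1{(n!)^2}\int_{(\Gamma_{1,\rL})^n}\int_{(\Gamma_{1,\rR})^n}\det\left[R_1(u_a,v_b)\right]_{a,b=1}^n\,\rC(V;U)\prod_{a=1}^n\dd{v_a}\dd{u_a}.
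\]
Andr\'eief's identity in the variables $v_a$ turns this into the Fredholm series of $\bfT_\bsz$.

At $\bsz=0$, iterating \eqref{eq:recursion} and using $F_1\cdots F_i=f_i$ gives $\bfT_0(u,u')=\sum_{i=1}^m\bfK(i,u;j,u')$. Since $\bfK(i,u;j,u')$ does not depend on $j$, linearity in each row yields
\[
\det\left[\bfT_0(u_a,u_b)\right]_{a,b=1}^n=\sum_{1\le i_1,\ldots,i_n\le m}\det\left[\bfK(i_a,u_a;i_b,u_b)\right]_{a,b=1}^n.
\]
So the Fredholm series of $\bfT_0$ and $\bfK$ agree term by term.
\end{proof}

\section{Comparison with the extended Airy kernel}
\label{sec:airy}

In this section $\bsz\in\C^{m-1}$ is arbitrary. We first solve the recursion \eqref{eq:recursion}. For $1\le i<j\le m$ and $x,y>0$, consider the heat kernel
\begin{equation}
\label{eq:B}
B_{ij}(x,y)=\int_{\rmi\R}\frac{f_j(w)}{f_i(w)}e^{(y-x)w}\dd{w}=\frac1{2\sqrt{\pi(\alpha_j-\alpha_i)}}\exp\left(-\frac{(y+\beta_j-x-\beta_i)^2}{4(\alpha_j-\alpha_i)}\right),
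\end{equation}
and set $B_{ij}=0$ for $i\ge j$. Each $B_{ij}$ is a bounded operator on $L^1(\R_+)$. For fixed $v\in\Gamma_{1,\rR}$, define functions in $L^1(\R_+)$ by
\begin{equation}
\label{eq:G}
E_i(x)=\frac{e^{-xv}}{f_i(v)},\qquad G_i=(1-z_i)\Big(E_i-\sum_{j>i}B_{ij}G_j\Big),\qquad i=m,\ldots,1.
\end{equation}
For $g\in L^1(\R_+)$ write $\widehat g(w)=\int_0^\infty e^{xw}g(x)\,\rd x$. This function is bounded and continuous for $\Re w\le0$ and analytic for $\Re w<0$.

\begin{lm}
\label{lm:solution}
For $1\le i\le m$, $u\in\Gamma_{i,\rL}$ and $v\in\Gamma_{1,\rR}$,
\begin{equation}
\label{eq:solution}
R_i(u,v)=-\frac{f_{i-1}(v)}{f_{i-1}(u)}\sum_{j\ge i}f_j(u)\widehat G_j(u).
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:solution}]
We use the identity
\begin{equation}
\label{eq:laplace}
\frac1{u-w}=-\int_0^\infty e^{x(u-w)}\,\rd x,\qquad \Re u<\Re w.
\end{equation}
It gives $1/(u-v)=-f_i(v)\widehat E_i(u)$ for every $i$, which proves the case $i=m$. Let $i<m$ and assume \eqref{eq:solution} for $i+1$. Then $R_{i+1}(\cdot,v)$ is the restriction to $\Gamma_{i+1,\rL}$ of
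\[
h(w)=-f_i(v)\sum_{j>i}\frac{f_j(w)}{f_i(w)}\widehat G_j(w).
\]
By \eqref{eq:decay}, $h$ has Gaussian decay on $\Omega_\rL$, so we can move both contours in \eqref{eq:recursion} to $\rmi\R$. Only $\Gamma_{i+1,\rL}^\inn$ crosses the pole $w=u$, and this contributes $h(u)$. The bracket in \eqref{eq:recursion} therefore equals
\begin{align*}
h(u)+(1-z_i)\left(\frac1{u-v}+\int_{\rmi\R}\frac{h(w)}{u-w}\dd{w}\right)
&=h(u)-(1-z_i)f_i(v)\Big(\widehat E_i(u)-\sum_{j>i}\widehat{B_{ij}G_j}(u)\Big)\\
&=h(u)-f_i(v)\widehat G_i(u).
\end{align*}
The first equality follows from \eqref{eq:laplace}, \eqref{eq:B} and Fubini's theorem, and the second from \eqref{eq:G}. Multiplying by $F_i(u)/F_i(v)$ gives \eqref{eq:solution}.
\end{proof}

Regard $B=(B_{ij})$ as a kernel on $\{1,\ldots,m\}\times\R_+$, and let $Z$ be multiplication by $1-z_i$ on the $i$-th copy of $\R_+$. For $u\in\Gamma_{1,\rL}$ define
\begin{equation}
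X(u;j,y)=f_j(u)e^{yu},\qquad Y(i,x;u)=\int_{\Gamma_{1,\rR}}\frac{e^{-xv}}{f_i(v)(v-u)}\dd{v}.
\end{equation}
The product $A=YX$ has blocks
\begin{equation}
\label{eq:A}
A_{ij}(x,y)=\int_{\Gamma_{1,\rL}}\dd{u}\int_{\Gamma_{1,\rR}}\dd{v}\;\frac{f_j(u)}{f_i(v)}\,\frac{e^{yu-xv}}{v-u}.
\end{equation}

\begin{lm}
\label{lm:det}
We have $\det(\rI+\bfT_\bsz)=\det(\rI-Z(A-B))$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:det}]
Since $ZB$ is strictly upper triangular, $(\rI+ZB)^{-1}=\sum_{k=0}^{m-1}(-ZB)^k$. Equation \eqref{eq:G} reads $G=(\rI+ZB)^{-1}ZE$, and Lemma \ref{lm:solution} with $i=1$ reads $R_1(\cdot,v)=-XG$. Inserting this in \eqref{eq:T}, where all integrals converge absolutely, gives
\[
\bfT_\bsz=-X(\rI+ZB)^{-1}ZY.
\]

To use operator determinants on $L^2$, put $c_i=1/(2i)$ and multiply $X(u;j,y)$, $Y(i,x;u)$ and $B_{ij}(x,y)$ by $e^{c_jy}$, $e^{-c_ix}$ and $e^{c_jy-c_ix}$, respectively. This conjugation changes neither $\bfT_\bsz$ nor the Fredholm series of $Z(A-B)$. The new $X$ and $Y$ are $O(|f_j(u)|e^{-y/2})$ and $O(e^{-x}/|u|)$, because $\Re u\le-1$, $\Re v\ge1$ and $|v-u|\ge|u|/2$. Hence they are Hilbert--Schmidt. Shifting the line in \eqref{eq:B}, we write the new $B_{ij}$, $i<j$, as
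\[
\int_{\Re w=-(c_i+c_j)/2}\frac{f_j(w)}{f_i(w)}\,e^{-(w+c_i)x}\,e^{(w+c_j)y}\dd{w}.
\]
This is an integral of rank one operators of trace norm $1/(c_i-c_j)$ against a Gaussian weight. So $B$ is trace class, and $\det(\rI+ZB)=1$ because $ZB$ is nilpotent.

The kernels $\bfT_\bsz$ and $Z(A-B)$ are now trace class, continuous, and bounded by an integrable function of their first variable. Their Fredholm series are thus operator determinants, and the cyclic and multiplicative properties of these \cite[Chapter 3]{Sim05} give
\[
\det(\rI+\bfT_\bsz)=\det(\rI+ZB)\det\left(\rI-(\rI+ZB)^{-1}ZYX\right)=\det(\rI+ZB-ZA).\qedhere
\]
\end{proof}

It remains to recognize $A-B$, as defined in \eqref{eq:A} and \eqref{eq:B}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $s_i=\beta_i+\alpha_i^2$ and $g_i(x)=e^{\frac23\alpha_i^3+\alpha_i(x+\beta_i)}$. Translating the variable by $\alpha_i$ in the contour integrals for the Airy function gives
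\[
\int_{\Gamma_{1,\rL}}f_i(u)e^{xu}\dd{u}=g_i(x)\Ai(x+s_i),\qquad \int_{\Gamma_{1,\rR}}\frac{e^{-xv}}{f_i(v)}\dd{v}=\frac{\Ai(x+s_i)}{g_i(x)}.
\]
Together with \eqref{eq:laplace}, these turn \eqref{eq:A} into
\begin{equation}
\label{eq:Aairy}
A_{ij}(x,y)=\frac{g_j(y)}{g_i(x)}\int_0^\infty e^{(\alpha_j-\alpha_i)\gamma}\Ai(x+s_i+\gamma)\Ai(y+s_j+\gamma)\,\rd\gamma.
\end{equation}
For $B$ we use the known integral \cite[Lemma 2.6]{Oko02}
\[
\int_\R e^{t\gamma}\Ai(a+\gamma)\Ai(b+\gamma)\,\rd\gamma=\frac1{2\sqrt{\pi t}}\exp\left(\frac{t^3}{12}-\frac{(a+b)t}2-\frac{(a-b)^2}{4t}\right),\qquad t>0.
\]
For $i<j$ take $t=\alpha_j-\alpha_i$, $a=x+s_i$ and $b=y+s_j$. The exponent on the right becomes
\[
-\frac{(y+\beta_j-x-\beta_i)^2}{4t}-\log\frac{g_j(y)}{g_i(x)}.
\]
Hence $B_{ij}(x,y)$ is the right side of \eqref{eq:Aairy} with the integral taken over all of $\R$. Comparing with \eqref{eq:ext}, we find for all $i$ and $j$ that
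\[
A_{ij}(x,y)-B_{ij}(x,y)=\frac{g_j(y)}{g_i(x)}\,\KAiry(\alpha_i,x+s_i;\alpha_j,y+s_j).
\]
The factors $g_i$ cancel in every term of the Fredholm series. Lemma \ref{lm:det} therefore gives
\begin{equation}
\label{eq:final}
\det(\rI+\bfT_\bsz)=\det\left(\rI-\chi_\bsz\KAiry\chi\right),\qquad \bsz\in\C^{m-1}.
\end{equation}
With Proposition \ref{prop:reduction} this proves (i). Since $\calD(\bsz)$ agrees with the entire function $\det(\rI+\bfT_\bsz)$ on the circles of integration, Cauchy's formula shows that \eqref{eq:liu} equals $\det(\rI+\bfT_0)$. This is $\det(\rI+\bfK)$ by Proposition \ref{prop:reduction}, and it is $\det(\rI-\chi\KAiry\chi)$ by \eqref{eq:final}. This proves (ii).
\end{proof}

\begin{thebibliography}{MQR21}

\bibitem[And86]{And86}
C.~Andr\'eief. Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux (3)}, 2:1--14, 1886.

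\bibitem[BCR15]{BCR15}
A.~Borodin, I.~Corwin, and D.~Remenik. Multiplicative functionals on ensembles of non-intersecting paths. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 51:28--58, 2015.

\bibitem[JR21]{JR21}
K.~Johansson and M.~Rahman. Multitime distribution in discrete polynuclear growth. \emph{Comm. Pure Appl. Math.}, 74:2561--2627, 2021.

\bibitem[Liu22]{Liu22}
Z.~Liu. Multipoint distribution of TASEP. \emph{Ann. Probab.}, 50:1255--1321, 2022.

\bibitem[LL25]{LL25}
Y.~Liao and Z.~Liu. Multipoint distributions of the KPZ fixed point with compactly supported initial conditions. arXiv:2509.03246, 2025.

\bibitem[LO25]{LO25}
Z.~Liu and A.~Ortiz. On the multipoint distribution formulas of the parabolic Airy process. arXiv:2507.20487, 2025.

\bibitem[LT26]{LT26}
Z.~Liu and T.~Tripathi. A determinant identity for the sum of contour integral matrices. arXiv:2604.24747, 2026.

\bibitem[LZ25]{LZ25}
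Z.~Liu and R.~Zhang. An upper tail field of the KPZ fixed point. arXiv:2501.00932, 2025.

\bibitem[MQR21]{MQR21}
K.~Matetski, J.~Quastel, and D.~Remenik. The KPZ fixed point. \emph{Acta Math.}, 227:115--203, 2021.

\bibitem[Oko02]{Oko02}
A.~Okounkov. Generating functions for intersection numbers on moduli spaces of curves. \emph{Int. Math. Res. Not.}, 2002(18):933--957, 2002.

\bibitem[PS02]{PS02}
M.~Pr\"ahofer and H.~Spohn. Scale invariance of the PNG droplet and the Airy process. \emph{J. Stat. Phys.}, 108:1071--1106, 2002.

\bibitem[Sim05]{Sim05}
B.~Simon. \emph{Trace Ideals and Their Applications}. Second edition, American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
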